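# A Short Proof of the First-Error Delay Theorem for Perturbation-Enhanced SC Decoders under Gaussian and Decoupling Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. showed that perturbing the decision log-likelihood ratios of a failed successive cancellation (SC) decoder delays the first error, or leaves it in place, each with limiting probability $\frac12$. Their theorem concerns reliable information sets and a prescribed range of perturbation powers, and it assumes the Gaussian approximation and a decoupling condition. We give a short proof in the same model and for the whole parameter range. It consists of a translation of a Gaussian density and a union bound, and it yields an explicit error term.

**Index Terms:** Polar codes, SC decoding, perturbation, first error position, Gaussian approximation.

## I. Introduction

Arıkan's polar codes [1] reach the capacity of binary-input symmetric memoryless channels under successive cancellation (SC) decoding. At practical lengths, SC decoding is usually strengthened by keeping a list of paths [2] or by flipping doubtful decisions [3]. A third option is to add artificial noise after a failure and decode again [4], [5].

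To explain why this helps, Liu, Yao, Yuan, Yan, Ma and Liu [6] studied a $u$-side decoder, which adds the noise to the log-likelihood ratios (LLRs) used for the hard decisions. They worked under the Gaussian approximation (GA) and a condition that decouples each LLR from the earlier perturbed decisions. In that model, for suitable information sets and perturbation powers, they showed that the first error is delayed or unchanged, each with limiting probability $\frac12$.

Later papers quote this theorem and turn to finite lengths. In [7], [8], the perturbation power is chosen from approximations of the probability of correcting the first error. In [9], powers are designed for parallel attempts. The only earlier proof of the limit that we know is the one in [6], although we have not seen the full text of the related paper [10].

This paper makes two contributions:

1. We show that, under GA, a perturbation of standard deviation $s$ repairs a wrong decision with probability within $1/s$ of $\frac12$, whatever the reliability of the bit-channel. This uniformity removes the auxiliary parameters and most of the estimates in [6].
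2. We deduce [6, Theorem 1] from GA and a one-sided form of the decoupling condition. All bits before the first error are treated at once, and the error term is explicit.

The conditioning on the first error position, and the use of Bayes' rule with a Gaussian tail bound for the earlier bits, come from [6]. No lemma or proposition of [6] is used.

Section II fixes the code and the decoders, and Section III contains the proof. Section IV compares it with the original and examines the decoupling condition. Section V concludes.

*Notation Conventions:* We write $P_X$ for the density of $X$, $\mathcal N(m,v)$ for the Gaussian law with mean $m$ and variance $v$, and $\mathrm Q$ for the standard Gaussian tail function. We use the standard bound $2\mathrm Q(x)\le e^{-x^2/2}$ for $x\ge0$. The vector $[a_0,\dots,a_{N-1}]$ is written $\mathbf a_{0:N}$.

## II. Preliminaries

### A. Polar Codes

A polar code of length $N=2^n$ places data on a nonempty information set $\mathscr A\subset\{0,\dots,N-1\}$ and freezes the other source bits to zero. A code bit $c$ is sent as $1-2c$ through additive white Gaussian noise of fixed variance $\sigma^2$. As in [6], the transmitted codeword is all-zero.

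Source bit $u_i$ sees the bit-channel $W_N^{(i)}$ [1]. Its Bhattacharyya parameter is $Z(W_N^{(i)})=\mathbb E[e^{-\Lambda/2}]$, where $\Lambda$ is the LLR of that channel under input $0$.

### B. SC Decoding of Polar Codes

The SC decoder obtains the decision LLR $L_i$ of $u_i$ from the channel LLRs in $n$ layers. Each layer applies a check-node operation $f$ or a variable-node operation $g$. Let $k_i\le n$ be the number of layers that apply $g$.

An information bit is decided as $1$ when its LLR is negative. The first error position is therefore
$$\tau(0)=\min\{i\in\mathscr A: L_i<0\},$$
with $\min\emptyset=N$, and decoding fails when $\tau(0)<N$.

### C. Perturbation-Enhanced SC Decoding of Polar Codes

Given a perturbation power $\sigma_p^2>0$, the $u$-side decoder of [6] decides from $L_i+n_{u_i}$, where
$$n_{u_i}\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2=2^{k_i}\sigma_p^2,$$
and each $n_{u_i}$ is independent of $\mathbf L_{0:N}$. After one perturbation, the first error position is
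$$\tau(1)=\min\{i\in\mathscr A: L_i+n_{u_i}<0\}.$$

The second pass could instead recompute its LLRs from its own decisions. The two passes would still share their unperturbed LLRs up to and including the first bit at which either errs. The comparison of $\tau(1)$ with $\tau(0)$ would therefore be unaffected.

## III. Delay Probability of the First Error Position

Part A bounds the size of the perturbations. Part B treats the first wrong bit, then the bits before it, and combines the two in Theorem 1.

For $i\in\mathscr A$, define
$$C_i=\{\tau(0)\ge i\},\qquad D_i=\{\tau(0)\ge i,\ \tau(1)\ge i\}.$$
Thus $C_i$ says that the first pass is correct before bit $i$, and $D_i$ says that both passes are. Note that $\{\tau(0)=i\}=C_i\cap\{L_i<0\}$.

Our first hypothesis is [6, Assumption 1].

**Assumption 1 (GA [11]).** The LLR of $W_N^{(i)}$ is taken to be $\mathcal N(\mu_i,2\mu_i)$, and this is the law of $L_i$ given $C_i$. The mean $\mu_i$ is obtained from $2/\sigma^2$ by applying, layer by layer,
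$$x\mapsto\phi^{-1}\big(1-(1-\phi(x))^2\big)\ \text{ for } f,\qquad x\mapsto2x\ \text{ for } g.$$

Here $\phi(x)=1-\mathbb E[\tanh(X/2)]$ with $X\sim\mathcal N(x,2x)$. This function decreases continuously and strictly from $1$ to $0$ on $(0,\infty)$ [12].

We take the parameters of [6]. For fixed $\beta\in(\frac13,\frac12)$ and $\alpha\in(1-2\beta,\beta)$, let
$$\sigma_p^2=N^{-\alpha+o(1)},\qquad \mathscr A\subset\big\{i: Z(W_N^{(i)})<2^{-N^\beta}\big\}.\tag{1}$$
The first condition is written $\sigma_p^2\approx N^{-\alpha}$ in [6]. Under GA we have $Z(W_N^{(i)})=e^{-\mu_i/4}$, so
$$\mu_i\ge N^\beta\qquad\text{for all } i\in\mathscr A.\tag{2}$$
The Bhattacharyya parameters enter only through (2).

### A. Size of the Perturbations on the Decision LLRs

The GA recursion shows directly that reliable bits receive large perturbations.

**Proposition 1.** Under Assumption 1 and (1), every $i\in\mathscr A$ satisfies
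$$\tfrac12\sigma^2N^\beta\sigma_p^2\le\sigma_i^2\le N\sigma_p^2 .$$

*Proof.* Since $1-(1-\phi)^2\ge\phi$ and $\phi$ is decreasing, an $f$ layer does not increase the mean. A $g$ layer doubles it. Hence $N^\beta\le\mu_i\le 2^{k_i}\cdot2/\sigma^2$, which gives the lower bound. The upper bound is $2^{k_i}\le N$. ∎

### B. The Delay Probability for the $u$-Side Decoder

The main observation is that a wrong LLR is typically only a bounded distance below zero, however large its mean. A large perturbation therefore decides the bit by its sign.

**Lemma 1.** Let $G\sim\mathcal N(\mu,2\mu)$ and $\xi\sim\mathcal N(0,s^2)$ be independent, with $\mu,s>0$. Then
$$\frac12\le\mathbb P(G+\xi<0\mid G<0)\le\frac12+\frac1s .$$

*Proof.* The density of $G$ is
$$P_G(x)=P_G(0)\,e^{x/2}e^{-x^2/(4\mu)}.\tag{3}$$
Hence $P_G(x-t)\le e^{-t/2}P_G(x)$ for $x<0<t$. Integrating over $x<0$ gives
$$\mathbb P(G<-t\mid G<0)\le e^{-t/2}.\tag{4}$$
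If $\xi\le0$, then $G<0$ implies $G+\xi<0$. Therefore
$$\mathbb P(G+\xi<0\mid G<0)=\frac12+\int_0^\infty\mathbb P(G<-t\mid G<0)\,P_\xi(t)\,\mathrm dt .$$
By (4) and $P_\xi\le\frac1{\sqrt{2\pi}\,s}\le\frac1{2s}$, the integral lies in $[0,1/s]$. ∎

Both ingredients are classical. Equation (3) exhibits the usual symmetry of LLR densities [13], and (4) is the inequality $\mathrm Q(a+b)\le e^{-ab}\mathrm Q(a)$ for $a,b\ge0$.

For the bits before the first error, [6] assumes that correct earlier decisions in the perturbed pass do not alter the law of $L_i$. We need this for one event and in one direction.

**Assumption 2 (Decoupling).** There are $\delta_N\in[0,1]$ with $\delta_N\to0$ such that, for all large $N$ and all $i\in\mathscr A$,
$$\mathbb P(L_i<0\mid D_i)\ge(1-\delta_N)\,\mathbb P(L_i<0\mid C_i).\tag{5}$$

This adds nothing to the model of [6], where it appears in two forms.

- The generalized GA [6, Property 1], stated there without proof, gives $L_i$ the law $\mathcal N(\mu_i,2\mu_i)$ conditionally on $D_i$. This is (5) with equality and $\delta_N=0$.
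- Put $p_j=\mathbb P(L_i<0\mid C_i,\ \tau(1)\ge j)$. Step (a) in the proof of [6, Lemma 2] invokes [6, Assumption 2] to replace $p_{j+1}/p_j$ by $1$ for each information index $j<i$. The proof of [6, Theorem 1] then multiplies over these $j$. The product of the ratios is $p_i/p_0$, and (5) asks only that it be at least $1-\delta_N$.

With (5), one union bound controls all the earlier bits. Set
$$\eta_N=N\exp\left(-\frac1{4N^{-\beta}+2N^{1-2\beta}\sigma_p^2}\right).$$

**Lemma 2.** Under Assumptions 1 and 2 and (1), for all large $N$ and all $i\in\mathscr A$,
$$\mathbb P(\tau(1)<i\mid\tau(0)=i)\le\delta_N+\eta_N .$$

*Proof.* Suppose that $D_i$ fails, and let $j=\min\{\tau(0),\tau(1)\}\in\mathscr A$. Then $C_j$ holds, and $L_j$ or $L_j+n_{u_j}$ is negative. For each fixed $j$, conditionally on $C_j$, both variables are Gaussian with mean $\mu_j$ and variance at most $2\mu_j+\sigma_j^2$. Thus
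$$1-\mathbb P(D_i)\le\sum_{j\in\mathscr A}2\,\mathrm Q\Bigg(\frac{\mu_j}{\sqrt{2\mu_j+\sigma_j^2}}\Bigg)\le\sum_{j\in\mathscr A}\exp\left(-\frac1{4/\mu_j+2\sigma_j^2/\mu_j^2}\right)\le\eta_N,$$
where the last step uses (2) and $\sigma_j^2\le N\sigma_p^2$. By (5),
$$\mathbb P(\tau(1)\ge i\mid\tau(0)=i)=\frac{\mathbb P(D_i)\,\mathbb P(L_i<0\mid D_i)}{\mathbb P(C_i)\,\mathbb P(L_i<0\mid C_i)}\ge(1-\delta_N)\,\mathbb P(D_i)\ge1-\delta_N-\eta_N .$$
∎

The two lemmas give [6, Theorem 1], together with an error term.

**Theorem 1.** Under Assumptions 1 and 2 and (1),
$$\lim_{N\to\infty}\mathbb P(\tau(1)>\tau(0)\mid\tau(0)<N)=\frac12,$$
$$\lim_{N\to\infty}\mathbb P(\tau(1)=\tau(0)\mid\tau(0)<N)=\frac12 .$$
More precisely, for all large $N$, each probability differs from $\frac12$ by at most
$$\varepsilon_N=\frac{\sqrt2}{\sigma\sigma_pN^{\beta/2}}+\delta_N+\eta_N .\tag{6}$$

*Proof.* Fix $i\in\mathscr A$ and condition on $\{\tau(0)=i\}=C_i\cap\{L_i<0\}$. By Assumption 1 and the independence of $n_{u_i}$ from $\mathbf L_{0:N}$, Lemma 1 applies with $\mu=\mu_i$ and $s=\sigma_i$. So the complementary events
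$$\{L_i+n_{u_i}<0\}\qquad\text{and}\qquad\{L_i+n_{u_i}\ge0\}$$
each have conditional probability within $1/\sigma_i$ of $\frac12$.

Outside $\{\tau(1)<i\}$, these events coincide with $\{\tau(1)=i\}$ and $\{\tau(1)>i\}$, respectively. By Lemma 2, both $\mathbb P(\tau(1)=i\mid\tau(0)=i)$ and $\mathbb P(\tau(1)>i\mid\tau(0)=i)$ are then within $1/\sigma_i+\delta_N+\eta_N$ of $\frac12$. This is at most $\varepsilon_N$ by Proposition 1. Averaging over $i$ with weights $\mathbb P(\tau(0)=i\mid\tau(0)<N)$ proves the bound.

The first term of (6) is $N^{(\alpha-\beta)/2+o(1)}$, which tends to $0$ because $\alpha<\beta$. Since $\alpha>1-2\beta$, we have $\eta_N\le Ne^{-N^c}$ for some $c>0$ and all large $N$. Hence $\varepsilon_N\to0$. ∎

In particular, the conditional probability that the first error moves earlier tends to $0$. Each end of the interval for $\alpha$ has one role: $\alpha<\beta$ makes the perturbation large enough to overturn a wrong decision, and $\alpha>1-2\beta$ keeps it too small to disturb the earlier correct ones.

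## IV. Discussions

*Comparison with the original proof.* The counterpart of Lemma 1 is [6, Proposition 3]. In our notation, its upper bound is
$$\inf_{0<r<1/2}\left[\frac12+r+\frac{2+\mu}{\sqrt{2\mu}}\,e^{-\sqrt{\pi/2}\,sr}\right].$$
It is derived from a truncation, an estimate of $\mathrm Q^{-1}$ and two-sided Mills-ratio bounds. Its prefactor grows with $\mu$. To absorb this, [6] bounds $\mu_i$ from above, obtains polynomial growth of $\sigma_i$ from the Bhattacharyya recursion with an auxiliary exponent, and takes an iterated limit.

Lemma 1 needs none of these steps, because its bound does not involve $\mu$. Lemma 2 replaces a bit-by-bit chain of conditional probabilities, with its product estimates, by a single quotient. Both limits then follow from one comparison of events.

The argument also gives slightly more. It is uniform in the position of the first error, and it never uses independence between different $n_{u_i}$. By (6), the condition on $\sigma_p^2$ in (1) can be relaxed to $N^\beta\sigma_p^2\to\infty$ and $N^{1-2\beta}\sigma_p^2\ln N\to0$.

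*The role of decoupling.* Here, as in [6], it is the decoupling hypothesis that allows an unconditional bound to survive conditioning on a rare failure. The Gaussian laws alone do not suffice, as the following abstract pair of LLRs shows.

Take two information bits $j<i$ with a common mean $\mu\ge1$. Let $L_j\sim\mathcal N(\mu,2\mu)$ and $p=\mathbb P(L_j<0)$. On $\{L_j\ge0\}$, let $L_i$ be the increasing function of $L_j$ whose conditional law is $\mathcal N(\mu,2\mu)$. Both LLRs then have Gaussian conditional laws as in Assumption 1. Moreover, $\{\tau(0)=i\}=\{0\le L_j<b\}$ for some $b$, and this event has probability $p(1-p)$.

By (3), $p\le2P_{L_j}(0)\le\mathbb P(0\le L_j<2)$, so $b\le2$. On $\{\tau(0)=i\}$, any perturbation $n_{u_j}<-2$ thus causes an earlier error. Hence
$$\mathbb P(\tau(1)<\tau(0)\mid\tau(0)<N)\ge\frac{1-p}{2-p}\,\mathrm Q\Big(\frac2{\sigma_j}\Big),$$
and the right side tends to $\frac14$ as $\mu,\sigma_j\to\infty$.

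In this example $\mathbb P(\tau(1)\ge j)=1$, and both sides of (5) tend to $0$. So the approximation in [6, Assumption 2] has to be read as a relative one, and it has to cover the last information bit before $i$. That is how [6] applies it and how (5) states it.

## V. Conclusions

Under GA and the decoupling condition, and for the parameters of [6], the limit $\frac12$ follows from two facts. The magnitude of a wrong LLR has an exponential tail bound that does not depend on the bit-channel, and the perturbation rarely disturbs an earlier decision.

Like the original theorem, the result concerns the $u$-side decoder in this idealized model. An unconditional version would require control of the joint behavior of pairs of true bit-channels, a problem studied for a different purpose in [14].
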